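# A SUPERPOLYNOMIAL LOWER BOUND FOR TWO GLOBALLY CONVERGENT METHODS FOR $l_p$ PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Y. Li [*SIAM J. Optim.*, 3 (1993), pp. 609–629] proposed two methods for minimizing $\|A^Tx-b\|_p^p$: a globalized Newton method (GNCS) and iteratively reweighted least squares with a line search (IRLSL). This paper shows that, for every fixed $1<p<2$, neither method is polynomial. In exact arithmetic, and from the recommended least-squares starting point, both can require $N^{\Omega(\log N)}$ iterations to reduce the error by one percent, where $N$ is the length of the input. With $m$ residuals and a fixed even number $n\ge8$ of variables, they can require $\Omega(m^{n/2-1})$ iterations on data with $O(\log m)$ bits per entry. An upper bound of $O(m^n\log^{n+1}m)$ holds as long as the relative residuals and the relative objective gap stay above $m^{-O(1)}$, as they do on those data. The examples are badly scaled, but they have no zero residual at the solution and they persist under small perturbations.

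**Key words.** discrete estimation, IRLS method, Newton method, line search, worst-case complexity

**AMS subject classifications.** 65K05, 65Y20, 90C60

## 1. Introduction.

Consider the discrete estimation problem

$$\min_{x\in\Re^n}\ \psi(x)=\|A^Tx-b\|_p^p, \tag{1.1}$$

where $A\in\Re^{n\times m}$ has rank $n$, $m>n$, and $1<p<2$. The objective function is strictly convex and continuously differentiable. We denote its minimizer by $x^*$.

The classical method for (1.1) is iteratively reweighted least squares (IRLS); see [11]. Li [9] equipped it with a line search that steps almost onto a hyperplane where a residual vanishes. The result is IRLSL. By also using dual multipliers in the weights, as Coleman and Li [5] had done for $p=1$, she obtained GNCS. She proved that both methods converge globally under a linear independence assumption, and at least superlinearly if no residual vanishes at $x^*$. In her experiments GNCS never needs more than 21 iterations, and the count hardly depends on $m$ and $n$. Similar convergence theorems and similar behavior have recently been reported for a related method for the regularized $p$-Laplace equation [6].

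For fixed $p$, problem (1.1) is now known to be solvable to relative accuracy $2^{-L}$ with a number of linear systems that is polynomial in $m$ and $L$ [1], [3]. A modified IRLS method has such a guarantee for $p\ge2$ [2]. It is therefore natural to ask whether the convergence theory of [9] can be strengthened to a polynomial bound.

The negative results known to us do not decide this question. Straszak and Vishnoi [12] show that IRLS can fail when $p=1$, by producing an exact zero. Newton's method can be slow [4] or converge to a nonstationary point [10], but the functions in those examples are built around a prescribed sequence of iterates. To exclude a polynomial bound for (1.1), a short list of residuals must obstruct a much longer list of iterates.

The purpose of this paper is to construct such problems. For integers $w\ge3$ and $B\ge2$ we give an instance with $n=2w+2$ and $m\le7wB$ on which both methods, in exact arithmetic, retain 99 percent of the initial error after $B^w$ iterations. Its entries have $O(w^3(p-1)^{-3}(2-p)^{-w}\log B)$ bits. This yields a superpolynomial lower bound for each fixed $p$, including values close to two. To our knowledge no such bound was known for either method.

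The mechanism is as follows. A very small residual has a very large weight, so it acts as an equality constraint on the next step. The constraint does not last, because a residual of size $t$ that resists the descent grows to about $(t)^{2-p}$. However, the line search can create a new small residual at every iteration. We arrange that each constraint lasts exactly $w$ iterations and is replaced just as it expires. The $w$ current constraints then store the digits of a counter. Counters are a familiar source of lower bounds for finite algorithms [7], [8], [13], and our reversing digits follow the idea of Klee and Minty [8]. The additional difficulty here is that every digit must be continually rewritten.

We recall the methods in §2, construct the counter in §3, and turn it into an $l_p$ problem in §4. In §5 we prove the lower bound and a complementary upper bound.

Finally, we fix some notation. Put $\delta=p-1$ and $q=2-p$. As in [9], a superscript $k$ is an iteration index, $r=A^Tx-b$, $\phi(r)=\|r\|_p^p$, and $g=\nabla\phi(r)$, so that $|g_i|=p|r_i|^\delta$. Unmarked norms are Euclidean, and $e_j$ is the $j$th coordinate vector. A rational number has $L$ bits if its numerator and denominator are at most $2^L$ in modulus.

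## 2. The IRLSL and GNCS methods.

We fix parameters $0<\gamma<1$, $0<\beta_f\le\frac14$, $\rho_B\ge2$, and a rational $\tau\in(0,1)$. These ranges contain the values used in [9]. Each method chooses positive weights $\omega_i^k$ and computes

$$A\operatorname{diag}(\omega^k)A^Td_x^k=-Ag^k,\qquad d^k=A^Td_x^k,\qquad x^{k+1}=x^k+\alpha^kd_x^k. \tag{2.1}$$

Each also defines a factor $\tau^k$ for the line search. For IRLSL,

$$\omega_i^k=\frac{\delta|g_i^k|}{|r_i^k|},\qquad 1-\tau^k=\min\left\{1-\tau,\ \frac{\|Ag^k\|}{1+\|Ag^k\|}\right\}.$$

GNCS maintains multipliers $\lambda^k$ and uses

$$\eta^k=\max_i\max\left\{\frac{|r_i^k||g_i^k-\lambda_i^k|}{\phi(r^0)},\ |\lambda_i^k|-|g_i^k|\right\},\qquad \theta_i^k=\frac{\eta^k}{\gamma|g_i^k|+\eta^k},$$

$$\omega_i^k=\frac{|pg_i^k-(1-\theta_i^k)\lambda_i^k|}{|r_i^k|},\qquad \lambda_i^{k+1}=g_i^k+\omega_i^kd_i^k,\qquad 1-\tau^k=\min\left\{1-\tau,\ \frac{\eta^k}{\gamma+\eta^k}\right\}.$$

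The *standard start* [9, §5] consists of the least-squares solution $x^0$ and $\lambda^0=\tau g^0/\max_i|r_i^0|$.

A *breakpoint* is a positive $\alpha$ at which a component of $r^k+\alpha d^k$ vanishes. Let

$$\check\alpha^k=\frac{-(g^k)^Td^k}{\sum_ip|r_i^k|^{-q}(d_i^k)^2}.$$

Both methods use the line search in Fig. 1.

> *Step 1* Find the smallest breakpoint $\alpha_*\in[\check\alpha^k,\rho_B]$ at which $\phi(r^k+\alpha d^k)$ has a nonnegative derivative, if there is one.
>
> *Step 2* Let $t$ be the first of $\alpha_*,\,1,\,\check\alpha^k$ that satisfies $\phi(r^k+td^k)\le\phi(r^k)+\beta_f\,t\,(g^k)^Td^k$.
>
> *Step 3* If $t$ is not a breakpoint, set $\alpha^k=t$. Otherwise set $\alpha^k=\alpha_\sharp+\tau^k(t-\alpha_\sharp)$, where $\alpha_\sharp$ is the preceding breakpoint, or zero if there is none.

FIG. 1. *The line search of* [9].

We need three facts from [9, Lemmas 2.1, 3.1, and 3.2]. The step $\check\alpha^k$ always passes the test in Step 2. It satisfies $\check\alpha^k\ge\delta$. The weights satisfy $\delta|g_i^k|\le\omega_i^k|r_i^k|\le(p+1)|g_i^k|$, and hence

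$$\delta|r_i^k|^{-q}\le\omega_i^k\le6|r_i^k|^{-q}. \tag{2.2}$$

As in the convergence analysis of [9], we study the methods in exact arithmetic, with no stopping tolerance and no regularization of the weights.

## 3. A counter.

We first describe an idealized iteration that does not involve $p$. Let $H$ be a positive diagonal matrix of order $w+2$. Let $I$ be the disjoint union of finite sets $I_1,\dots,I_w$, called *groups*, and associate with each $i\in I$ an affine function

$$\ell_i(u)=c_i-v_i^THu,\qquad u\in\Re^{w+2}.$$

Let $i_{-w},\dots,i_T$ be a sequence in $I$ in which any $w$ consecutive terms belong to different groups. For $-1\le k\le T$ define

$$Q_k=\{i_{k-w+1},\dots,i_k\},\qquad \mu^k=\sum_{i\in Q_k}v_i,\qquad h_i^k=\ell_i-\ell_{i'},$$

where $i'$ is the member of $Q_k$ in the group of $i$. The point $\mu^k$ minimizes $\frac12u^THu+\sum_{i\in Q_k}\ell_i(u)$. The idealized iteration moves through $\mu^k$, stops at the next zero of some $h_i^k$, and exchanges $i'$ for $i$.

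We call these data a *relay of length $T$ and size $K$* if the following conditions hold. The entries of $H$, $v_i$, and $c_i$ are rational with a common denominator at most $K$. The numbers $|I|$, $\|H\|$, $\|H^{-1}\|$, $\|v_i\|$, $|c_i|$, and $\|\mu^k\|+1$ are at most $K$. Finally, there is a $\rho\in[1/K,1]$ such that, whenever $0\le k<T$ and $\|u-\mu^{k-1}\|\le\rho$, the line $u(t)=u+t(\mu^k-u)$ has two properties.

**(R1)** The function $h^k_{i_{k+1}}(u(t))$ has slope at least $1/K$ in modulus. It vanishes at a point $t_*\in[1+1/K,\,5/4]$, and $\|u(t_*)-\mu^k\|\le\rho/2$.

**(R2)** If $i\notin Q_k\cup\{i_{k+1}\}$, then $|h_i^k(u(t))|\ge1/K$ for $1\le t\le t_*$.

LEMMA 3.1. *For all integers $w\ge3$ and $B\ge2$ there is a relay of length $B^w$ and size $K$ with $|I|=(2B+1)(2w-1)$ and $\log K=O(w^2\log B)$.*

*Proof.* **The sequence.** A member of $I_j$ is a pair $(\nu,f)$ with a *digit* $\nu\in\{-B,\dots,B\}$ and a *phase* $f=\pm1$. In $I_1$ we keep only the pairs with $f=(-1)^\nu$. A state consists of one pair $(\nu_j,f_j)$ from each group. It determines the directions

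$$s_j=(-1)^{\nu_{j+1}}\quad(j<w),\qquad s_w=1.$$

Initially all pairs equal $(0,1)$; these are $i_{-w},\dots,i_{-1}$. The groups take turns in the cyclic order $1,\dots,w$. On its turn, group $l$ reverses $f_l$. If $l=1$ or $s_{l-1}\nu_{l-1}=B$, it also *advances*, i.e., it replaces $\nu_l$ by $\nu_l+s_l$. Its new pair is the next term of the sequence. The process stops when $\nu_w=B$.

An advance of group $l\ge2$ changes $s_{l-1}\nu_{l-1}$ from $B$ to $-B$. By induction,

$$s_j\nu_j<B\ \text{ for all }j\ne l-1\ \text{ before a turn of group }l. \tag{3.1}$$

Thus the digits remain in range. Each advance of group $j+1$ requires at least $B$ new advances of group $j$. Hence group 1 advances at least $B^w$ times, and $i_0,\dots,i_T$ are defined for $T=B^w$.

**The functions.** Let $\zeta\ge0$ be small, and let $\zeta_j=\pm\zeta$ with signs to be chosen below. Identify the last two coordinates of $\Re^{w+2}$ with the complex plane, and write $\cdot$ for the real inner product. Define

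$$P_2=1,\qquad P_{j+1}=(1+\zeta_j+2\sqrt{-1})P_j\quad(2\le j\le w),\qquad P_1=-P_{w+1}.$$

For $1\le j,l\le w$ let $C_{jl}=\pm(P_j-P_{j+1})\cdot P_l$, with the plus sign if and only if $j\ge l$. Set $H=\operatorname{diag}(H_1,\dots,H_w,1,1)$, where

$$H_0=0,\qquad H_j=(6B+\tfrac92)H_{j-1}+4C_{jj}+4\zeta^2.$$

For $i=(\nu,f)\in I_j$ set

$$c_i=\tfrac12H_j\nu^2,\qquad v_i=\nu e_j+\tfrac34(-1)^\nu e_{j-1}+\tfrac12f(P_j-P_{j+1}),$$

where $e_0=0$. For $j=w$ add $\frac34e_w$ to $v_i$.

Suppose that in state $Q_k$ it is the turn of group $l$. The groups $j\ge l$ have a common phase $f$, and the others have phase $-f$. The planar terms telescope, so

$$\mu^k=\sum_{j=1}^w(\nu_j+\tfrac34s_j)e_j+fP_l.$$

Let $[\,\cdot\,]$ equal one if its argument holds and zero otherwise. For $i=(\nu_j+\Delta,f')\in I_j$, substitution gives

$$h_i^k(\mu^k)=F_j(\Delta)+[f'\ne f_j]\,C_{jl}, \tag{3.2}$$

$$F_j(\Delta)=H_j\left(\tfrac12\Delta^2-\tfrac34\Delta s_j\right)+[\Delta\text{ odd}]\,\tfrac32H_{j-1}\left(s_{j-1}\nu_{j-1}+\tfrac34\right).$$

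Terms containing $H_0$ are zero. In particular,

$$F_j(s_j)=-C_{jj}-\zeta^2-\tfrac32H_{j-1}(B-s_{j-1}\nu_{j-1}). \tag{3.3}$$

**The case $\zeta=0$.** Put $\Pi=|P_{w+1}|^2=5^{w-1}\ge25$. The Cauchy–Schwarz inequality gives

$$0.8\Pi\le C_{11}\le1.2\Pi,\qquad |C_{1l}|\le0.6\Pi\quad(l\ge2),\qquad |C_{jl}|\le\Pi\quad(j\ge2).$$

No positive power of $1+2\sqrt{-1}$ is real, because this number and its conjugate are nonassociate Gaussian primes. Thus, for $j\ge2$, the integer $C_{jl}$ vanishes exactly when $l=j$. It follows that $H_j\ge3.2\Pi$ and $H_j\ge6BH_{j-1}$ for $1\le j\le w$.

We evaluate (3.2) for $i\notin Q_k$.

- If $\Delta\notin\{0,s_j\}$, then $F_j(\Delta)\ge H_j/2$ for even $\Delta$, and $F_j(\Delta)\ge\frac54H_j-\frac14H_j$ for odd $\Delta$. The value is at least $0.4\Pi$.
- If $\Delta=0$, then $j\ge2$ and the value is $C_{jl}$. This is a nonzero integer unless $j=l$.
- If $\Delta=s_j$ and $j\ge2$, the value is at most $-3.8\Pi$ unless $s_{j-1}\nu_{j-1}=B$. In that event $j=l$ by (3.1).
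- If $\Delta=s_j$ and $j=1$, the value is $C_{1l}-C_{11}$. This is at most $-0.2\Pi$ unless $l=1$.

Hence $|h_i^k(\mu^k)|\ge1$, except for $i=i_{k+1}$ and, when a group $l\ge2$ advances, for the two *rivals* $(\nu_l,-f_l)$ and $(\nu_l+s_l,f_l)$.

Now write $h=h^k_{i_{k+1}}$. The preceding turn changed neither the pair of group $l$ nor $s_l$; here we use $w\ge3$. Applying (3.2) to the preceding state gives

$$h(\mu^{k-1})=\begin{cases}C_{l,l-1}&\text{if }l\ge2\text{ does not advance},\\ C_{l,l-1}-\frac32H_{l-1}&\text{if }l\ge2\text{ advances},\\ C_{1w}-C_{11}&\text{if }l=1.\end{cases} \tag{3.4}$$

The first value is a nonzero integer, and the other two are at most $-1$. For $2\le l\le w$ we give $\zeta_l$ the sign opposite to that of $C_{l,l-1}$ at $\zeta=0$.

**The case $\zeta>0$.** For $l\ge2$ we have $C_{ll}=-\zeta_l|P_l|^2$ and $|P_l|\ge1$. By (3.2) and (3.3),

$$h(\mu^k)=\begin{cases}-\zeta_l|P_l|^2&\text{if group }l\text{ does not advance},\\-\zeta^2&\text{if it advances}.\end{cases} \tag{3.5}$$

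This has the sign of (3.4). The values of the rivals at $\mu^k$ are $C_{ll}$ and $-C_{ll}-\zeta^2$, both of modulus at least $\zeta-\zeta^2$.

Choose $K_0=B^{O(w)}$, with $K_0\ge100$, to bound the following quantities for $0\le\zeta\le1$: the numbers $\|\nabla h_i^k\|$, $\|\mu^k-\mu^{k-1}\|+1$, and $|P_l|^2$, and the $\zeta$-derivatives of $H_j$, $h_i^k(\mu^k)$, and $h_i^k(\mu^{k-1})$. Let $\rho=1/(4K_0)$, and let $\zeta$ be the largest power of two not exceeding $K_0^{-5}$. Then $H_j\ge1$.

If $\|u-\mu^{k-1}\|\le\rho$, then $|h(u)|\ge2/3$, and $h(u)$ has the sign of $h(\mu^k)$. Also $\zeta^2\le|h(\mu^k)|\le K_0\zeta$. The slope of $h(u(t))$ therefore has modulus in $[1/2,K_0^2]$, and

$$\zeta^2/K_0^2\le t_*-1\le2|h(\mu^k)|.$$

On $[1,t_*]$ the point $u(t)$ moves by at most $2K_0^2\zeta\le\rho/2$, and each $h_i^k$ changes by at most $2K_0^2|h(\mu^k)|$. This change is always at most $1/4$. When there are rivals it is at most $\zeta/4$, by (3.5). So every function in (R2) has modulus at least $\zeta/2$ on $[1,t_*]$.

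The data have a common denominator $\zeta^{-O(w)}$. All the requirements thus hold with $\log K=O(w^2\log B)$. □

## 4. A family of $l_p$ problems.

Take the relay of Lemma 3.1, and put $n=2w+2$ and $m=|I|+2n+1\le7wB$. Enlarge $K$ so that it exceeds

$$4m,\qquad 10/\gamma,\qquad 1/\tau,\qquad 1/(1-\tau),\qquad (10/\delta)^{1/\delta}.$$

Let $\lfloor t\rfloor_2$ denote the largest power of two not exceeding $t$. Set $\epsilon=\lfloor K^{-c_0}\rfloor_2$, where $c_0$ is a large absolute constant.

We write $O^*(t)$ for a quantity of norm at most $K^ct$, where $c$ is an absolute constant independent of $c_0$ and of the iteration. Only finitely many such constants occur. We can therefore choose $c_0$ so that every $O^*(\sqrt\epsilon)$ below is negligible compared with the fixed powers of $1/K$ that appear.

Define the exponents

$$\kappa_w=1,\qquad \kappa_t=(\kappa_{t+1}+2)/q\quad(0\le t<w),\qquad \kappa=\kappa_0.$$

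Then $3/q\le\kappa_t\le(2w+1)q^{-w}$ for $t<w$. The scales of the problem are

$$M=\lfloor\epsilon^{(\kappa+2)/\delta}\rfloor_2,\qquad R=\lfloor\epsilon^{1/q}\rfloor_2,\qquad S=M\epsilon^\kappa.$$

They satisfy

$$\epsilon^2/2\le M^p/S\le\epsilon^2,\qquad S\le\epsilon^{2\kappa+2},\qquad M^2\le S\epsilon^2. \tag{4.1}$$

We write $x=MX$ and $X=(u,y)$, with $u\in\Re^{w+2}$ and $y\in\Re^w$. Gradients in this section are taken with respect to $X$. Let

$$\Psi(X)=\psi(MX)/S,\qquad G=\operatorname{diag}(H,\epsilon,\dots,\epsilon),\qquad \bar X=(0,-\epsilon^{-1},\dots,-\epsilon^{-1}),$$

where the zero in $\bar X$ is its $u$-part. For $i\in I_j$ let $z_i(X)=y_j-\ell_i(u)$.

First we select $X^0=(u^0,y^0)$. Consider the points $\mu^{-1}+t(\mu^0-\mu^{-1})$ with $t\in[0,1]$ a multiple of $\epsilon$. If $i\notin Q_0$, then $|h_i^0(\mu^0)|\ge K^{-2}$ by (R1) and (R2). So the affine function $h_i^0$ has modulus less than $2\epsilon$ at only $O^*(1)$ of these points. Hence some $t=O^*(\epsilon)$ gives a point $u^0$ with $|h_i^0(u^0)|\ge2\epsilon$ for all $i\notin Q_0$. Determine $y^0$ by

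$$z_{i_{-t}}(X^0)=\lfloor\epsilon^{\kappa_t}\rfloor_2,\qquad 0\le t<w.$$

The problem has three kinds of residuals.

1. For each $i\in I$ there is a *guide* $r_i=Mz_i(X)$.
2. For each $1\le l\le n$ there is a *pair* $R\pm\chi_l(X_l-\bar X_l)$. Here $\chi_l>0$ is a dyadic rational with $O(\log(1/\epsilon))$ significant bits such that $2p\delta R^{-q}\chi_l^2$ equals $SG_{ll}$ to within relative error $\epsilon$.
3. There is a *last residual* $r_\bullet=\tau'+a^T(X-X^0)$, where
$$\tau'=\tau(1+\lfloor\epsilon^\kappa\rfloor_2),\qquad a=-\frac1{\tau'}\sum_{i\ne\bullet}r_i(X^0)\nabla r_i.$$

The pairs ensure that $A$ has rank $n$ and that $A^Tx=b$ has no solution. The choice of $a$ gives $\sum_ir_i(X^0)\nabla r_i=0$, where the sum includes the last residual. Thus $x^0=MX^0$ is the least-squares solution.

LEMMA 4.1. *On the set $\mathcal D=\{\|u\|\le6K,\ \|y\|_\infty\le2/\epsilon\}$, each paired residual equals $R(1+O^*(\epsilon))$, the last residual equals $\tau+O^*(\epsilon)$, and*

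$$\nabla\Psi(X)=G(X-\bar X)+O^*(\epsilon). \tag{4.2}$$

*Moreover, $a=O^*(S\epsilon)$.*

*Proof.* We have $\chi_l=O^*(S^{1/2}R^{q/2})$. By (4.1), on $\mathcal D$,

$$\chi_l|X_l-\bar X_l|/R=O^*(\epsilon^{\kappa-1/q})=O^*(\epsilon^2).$$

Hence the contribution of pair $l$ to $\Psi$ has second derivative $G_{ll}(1+O^*(\epsilon))$. Its first derivative vanishes at $\bar X_l$, and $G(X-\bar X)=O^*(1)$. So the pairs contribute $G(X-\bar X)+O^*(\epsilon)$ to $\nabla\Psi$. The guides contribute $O^*(\epsilon^2\epsilon^{-\delta})=O^*(\epsilon)$.

In the sum defining $a$, pair $l$ contributes $2\chi_l^2(X_l^0-\bar X_l)e_l=O^*(SR^q)$, and the guides contribute $O^*(M^2)$. Thus $a=O^*(S\epsilon)$. This gives the estimate for $r_\bullet$ and shows that it contributes $O^*(\epsilon)$ to $\nabla\Psi$. □

Next we prove that both methods follow the relay.

LEMMA 4.2. *Apply GNCS or IRLSL from the standard start. For $0\le k\le B^w$ the iterate $X^k=(u^k,y^k)$ is well defined and has the following properties.*

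(a) $\|u^k-\mu^{k-1}\|\le\rho$.

(b) *For $0\le t<w$ we have $K^{-7}\le|z_{i_{k-t}}(X^k)|/\epsilon^{\kappa_t}\le K^7$. For $i\in I\setminus Q_k$ we have $|z_i(X^k)|\ge K^{-7}\epsilon$.*

(c) *For GNCS, $K^{-1}\le\eta^k/\epsilon^\kappa\le K$, and $|\lambda_i^k-g_i^k|\le K\epsilon^\kappa$ for every paired residual.*

*Proof.* For $k=0$, (a) and (b) follow from the choice of $X^0$. The largest initial residual is $\tau'$, so $\lambda^0=g^0/(1+\lfloor\epsilon^\kappa\rfloor_2)$. Consequently $\epsilon^\kappa/(4m)\le\eta^0\le2\epsilon^\kappa$, and (c) holds.

Assume the properties at some $k<B^w$, and omit the superscript $k$. By (a) and (b), $X=O^*(1)$ and $X\in\mathcal D$.

**The weights.** A paired residual has $|g_i|\ge R/2$, so $\epsilon^\kappa/|g_i|=O^*(\epsilon)$. By (c), its weight in either method is $p\delta R^{-q}(1+O^*(\epsilon))$.

For a guide put $W_i=\omega_iM^2/S$. From (2.2) and (4.1),

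$$\tfrac12\delta\epsilon^2|z_i|^{-q}\le W_i\le6\epsilon^2|z_i|^{-q}. \tag{4.3}$$

Since $q\kappa_t-2=\kappa_{t+1}\ge1$, property (b) gives $1/W_i=O^*(\epsilon)$ for $i\in Q_k$. It also gives $W_i=O^*(\epsilon)$ for $i\notin Q_k$.

**The direction.** Write $d_x=M\xi$ and $\xi=(\xi_u,\xi_y)$. For $i\in Q_k\cap I_j$ we have $\nabla z_i=(Hv_i,e_j)$; put $\pi_i=W_i\nabla z_i^T\xi$. Express (2.1) in the variables $X$ and divide by $S$. By Lemma 4.1 and the estimates of the weights, its $u$-rows and $y$-rows read

$$H\xi_u+\sum_{i\in Q_k}\pi_iHv_i=-Hu+O^*(\epsilon)(1+\|\xi\|),$$

$$\pi_i=-1+O^*(\epsilon)(1+\|\xi\|),\qquad i\in Q_k.$$

In addition, $(\xi_y)_j=-v_i^TH\xi_u+\pi_i/W_i$. These relations imply $\|\xi\|\le O^*(1)+O^*(\epsilon)\|\xi\|$, so $\xi=O^*(1)$. Therefore

$$\pi_i=-1+O^*(\epsilon),\qquad \xi_u=\mu-u+O^*(\epsilon),\qquad \sum_j(\xi_y)_j=-\mu^TH\xi_u+O^*(\epsilon). \tag{4.4}$$

Let $E=(\mu-u)^TH(\mu-u)$. The slope condition in (R1) gives $E\ge1/(4K^7)$. For $0\le t\le2$, equations (4.2) and (4.4) yield

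$$\frac d{dt}\Psi(X+t\xi)=(t-1)E+O^*(\epsilon). \tag{4.5}$$

On this segment $z_{i'}=O^*(\epsilon)$ for $i'\in Q_k$, and so

$$z_i(X+t\xi)=-h_i^k(u(t))+O^*(\epsilon),\qquad i\in I\setminus Q_k. \tag{4.6}$$

**The line search.** By Lemma 4.1 only guides have breakpoints in $[0,2]$. If $i\in Q_k$, then $|\nabla z_i^T\xi|\ge|z_i|/(7\epsilon^2)$ by (4.3) and (4.4), so any breakpoint of this guide is at most $7\epsilon^2$. By (R1) and (4.6), guide $i_{k+1}$ has a breakpoint $\hat\alpha=t_*+O^*(\epsilon)$. By (R2), no other guide has one in $[1-\sqrt\epsilon,\ \hat\alpha+\sqrt\epsilon]$.

The derivative (4.5) is negative on $[0,1-\sqrt\epsilon]$ and positive at $\hat\alpha$. The numerator of $\check\alpha$ is $S(E+O^*(\epsilon))$, and the pairs alone contribute $S(E+O^*(\epsilon))/\delta$ to its denominator. Thus

$$\check\alpha\le1+O^*(\epsilon)<\hat\alpha<1.3<\rho_B,$$

and Step 1 finds $\alpha_*=\hat\alpha$. By integrating (4.5), we see that this step decreases $\Psi$ by at least $0.35\alpha_*E-O^*(\epsilon)$. Since $\beta_f\le1/4$, Step 2 accepts it. Hence

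$$\alpha=\alpha_*-(1-\tau^k)(\alpha_*-\alpha_\sharp),\qquad \frac1{2K}\le\alpha_*-\alpha_\sharp\le2. \tag{4.7}$$

For both methods,

$$K^{-3}\epsilon^\kappa\le1-\tau^k\le K^3\epsilon^\kappa. \tag{4.8}$$

For GNCS this follows from (c). For IRLSL it follows from $Ag=\epsilon^\kappa\nabla\Psi$ and $1\le\|\nabla\Psi\|\le2K^2$. In particular $\alpha=t_*+O^*(\epsilon)$. Thus $\|u^{k+1}-\mu^k\|\le\rho/2+O^*(\epsilon)$, which proves (a).

**The new residuals.** For $i=i_{k+1}$ we have $1/(2K)\le|\nabla z_i^T\xi|\le5K^3$. By (4.7) and (4.8), $|z_i(X^{k+1})|/\epsilon^\kappa$ lies in $[K^{-7},K^7]$.

For $i=i_{k-t}\in Q_k$ the new value is $z_i+\alpha\pi_i/W_i$, and the second term dominates. By (4.3),

$$\frac1{10}\,\epsilon^{-2}|z_i|^q\le|z_i(X^{k+1})|\le\frac{10}\delta\,\epsilon^{-2}|z_i|^q.$$

Since $K^{7\delta}\ge10/\delta$ and $q+\delta=1$, the ratio $|z_i(X^{k+1})|/\epsilon^{\kappa_{t+1}}$ again lies in $[K^{-7},K^7]$. For $t=w-1$ this is the bound needed for the index that leaves $Q_k$, because $\kappa_w=1$. All other guides have $|z_i(X^{k+1})|\ge1/(2K)$ by (R2) and (4.6). This proves (b).

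**The new multipliers.** For a guide,

$$\lambda_i^{k+1}=g_i^k+\epsilon^\kappa W_i\nabla z_i^T\xi,$$

and both $g_i^k$ and $g_i^{k+1}$ are $O^*(\epsilon^{\kappa+2})$. Thus $|\lambda_i^{k+1}|=\epsilon^\kappa(1+O^*(\epsilon))$ for $i\in Q_k$, and $\lambda_i^{k+1}=O^*(\epsilon^{\kappa+1})$ for the other guides. For a paired residual,

$$\lambda_i^{k+1}-g_i^{k+1}=O^*(R^{-q}\chi_l)=O^*(\epsilon^{\kappa+1/2}).$$

For the last residual this difference is $O^*(S\epsilon)$. The guides are $O^*(M)$, all residuals are at most two in modulus, and $\phi(r^0)\ge K^{-2}$. Hence $\eta^{k+1}=\epsilon^\kappa(1+O^*(\sqrt\epsilon))$, and (c) follows. □

## 5. Complexity properties.

We can now prove the lower bound.

THEOREM 5.1. *Let $1<p<2$, let the parameters be as in §2, and let $w\ge3$ and $B\ge2$ be integers. There is a problem* (1.1) *with $n=2w+2$, $m\le7wB$, and rational entries of*

$$L=O\!\left(w^3(p-1)^{-3}(2-p)^{-w}\log B\right)$$

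*bits, with no zero residual at $x^*$, that has the following property. In exact arithmetic and from the standard start, the iterates of GNCS and of IRLSL satisfy*

$$\|x^k-x^*\|>0.99\,\|x^0-x^*\|,\qquad \psi(x^k)-\psi(x^*)>0.99\,\bigl(\psi(x^0)-\psi(x^*)\bigr) \tag{5.1}$$

*for $0\le k\le B^w$. For these $k$ they also satisfy*

$$\min_i|r_i^k|>2^{-L}\|r^0\|_p,\qquad \psi(x^k)-\psi(x^*)>2^{-L}\psi(x^0). \tag{5.2}$$

*The constant in the bound for $L$ depends only on $\tau$ and $\gamma$.*

*Proof.* Take the problem of §4, and consider the box defined by $|u_l|\le\sqrt\epsilon$ and $|\epsilon y_j+1|\le\sqrt\epsilon$ for all $l$ and $j$. It lies in $\mathcal D$. By (4.2), on each face the outward partial derivative of $\Psi$ is at least $\sqrt\epsilon/K-O^*(\epsilon)>0$. The minimizer over the box is therefore interior, and by convexity it is the global minimizer $X^*$.

At $X^*$ each $z_i$ equals $-\epsilon^{-1}(1+O^*(\sqrt\epsilon))$, and the other residuals are positive. So no residual vanishes.

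By Lemma 4.2, $X^k=O^*(1)$ for $k\le B^w$. Hence

$$\|X^k-X^*\|=\frac{\sqrt w}\epsilon\bigl(1+O^*(\sqrt\epsilon)\bigr).$$

Integrating (4.2) from $X^*$ to $X^k$ gives

$$\Psi(X^k)-\Psi(X^*)=\frac w{2\epsilon}+O^*(1).$$

These two estimates prove (5.1).

By construction the data have a common denominator, and numerators, of $O(\kappa\delta^{-1}\log(1/\epsilon))$ bits. Since $\log(1/\epsilon)=O(w^2\log B+\delta^{-2})$, this gives the bound for $L$.

Finally, $\psi(x^0)\le2$ and the objective gap is at least $S$. By Lemmas 4.1 and 4.2, every residual is at least $K^{-7}S$ in modulus. So (5.2) holds after the constant in $L$ is increased. □

COROLLARY 5.2. *In the setting of Theorem 5.1, let $N$ be the total bit length of $(A,b)$. Each method can satisfy* (5.1) *for*

(i) *$N^{c\ln N}$ iterations, with $c=1/(9\ln(1/(2-p)))$, for each fixed $1<p<2$ and arbitrarily large $N$;*

(ii) *$\Omega(m^{n/2-1})$ iterations, with $L=O(\log m)$, for fixed $p$, fixed even $n\ge8$, and arbitrarily large $m$;*

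(iii) *$(p-1)^{-1/(p-1)}$ iterations, with $N$ polynomial in $1/(p-1)$, for $1<p\le4/3$.*

*Proof.* For (i), take $B=\lceil q^{-w}\rceil$. Then $N=O(mnL)=O(w^6q^{-2w})$, with a constant depending on $p$. Thus $N\le q^{-3w}$ for large $w$, and

$$\ln B^w\ge w^2\ln(1/q)\ge c(\ln N)^2.$$

For (ii), take $w=n/2-1$ and let $B$ grow. For (iii), take $w=B=\lceil1/\delta\rceil$, for which $q^{-w}\le6$. □

*Remark.* The examples do not depend on degeneracy. In the proof of Lemma 4.2 the selected breakpoint is isolated, and every decision of the line search is made by a strict inequality. The standard start and the first $B^w$ iterates therefore depend continuously on $(A,b)$ near the constructed data, and (5.1) holds on an open set. This set contains problems in which any $n$ columns of $A$ are independent, no $n+1$ residuals vanish together, and no residual vanishes at $x^*$. Such problems satisfy all the assumptions of the global and local convergence results in [9].

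Now we show that, for runs satisfying (5.2), the exponent of $m$ in (ii) is correct to within a factor of about two.

THEOREM 5.3. *Let $1<p<2$ and let $L\ge1$ be an integer. Suppose that GNCS or IRLSL, applied to any problem* (1.1) *from any start, satisfies* (5.2) *for $0\le k\le T$. Then*

$$T\le cL(2mL+1)^n,$$

*where $c$ depends only on $p$, $\tau$, and $\beta_f$.*

*Proof.* Write $\psi_k=\psi(x^k)$, $\sigma=\|r^0\|_p$, and $\|v\|_{(k)}^2=\sum_i\omega_i^kv_i^2$. Let $E_k=-(g^k)^Td^k=\|d^k\|_{(k)}^2$. By (2.1) and the Cauchy–Schwarz inequality,

$$|(g^k)^Tv|\le\sqrt{E_k}\,\|v\|_{(k)}\qquad\text{for }v\text{ in the range of }A^T. \tag{5.3}$$

The line search gives $\alpha^k\ge\tau\delta$. By convexity, $\alpha^k$ passes the test in Step 2. Hence

$$\psi_k-\psi_{k+1}\ge c_1E_k,\qquad c_1=\beta_f\tau\delta. \tag{5.4}$$

For $v=A^T(x^k-x^*)$ we have $\|v\|\le\|v\|_p\le2\sigma$. By (2.2) and (5.2), $\|v\|_{(k)}^2\le24\cdot2^L\psi_0$. Convexity, (5.2), and (5.3) now give

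$$E_k\ge2^{-3L}\psi_0/24. \tag{5.5}$$

Consider the hyperplanes $r_i=\pm2^{-j}\sigma$, $1\le j\le L$, for the nonconstant residuals. They divide $\Re^n$ into at most $(2mL+1)^n$ closed cells. Since $2^{-L}\sigma<|r_i^k|\le\sigma$, corresponding residuals of two iterates in one cell have the same sign and agree to within a factor of two.

Fix a cell. Let $x^l$ be the last of $x^0,\dots,x^T$ in it, and let $x^k$ be an earlier one. Between $r_i^k$ and $r_i^l$ the second derivative of $|\cdot|^p$ is at least $\delta\omega_i^k/12$, by (2.2). With $v=r^l-r^k$, Taylor's theorem and (5.3) give

$$\psi_k-\psi_l\le\sqrt{E_k}\,\|v\|_{(k)}-\frac\delta{24}\|v\|_{(k)}^2\le\frac{6E_k}\delta.$$

By (5.4), the difference $\psi_k-\psi_l$ is therefore multiplied by at most $1-c_1\delta/6$ from one visit to the cell to the next. It starts at no more than $\psi_0$. By (5.4) and (5.5), it is at least $c_12^{-3L}\psi_0/24$ at every visit before the last. Each cell is thus visited $O(L)$ times. □

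## 6. Conclusions.

We have shown that the convergence of GNCS and IRLSL cannot be strengthened to an iteration bound that is polynomial in the input length and the number of digits required. This holds for every fixed $1<p<2$, from the standard start, and on nondegenerate problems. For fixed $p$ and fixed even $n\ge8$, the longest runs satisfying (5.2) with $L=O(\log m)$ have length between $\Omega(m^{n/2-1})$ and $O(m^n\log^{n+1}m)$.

These results do not conflict with the experiments in [9]. Our data are badly scaled. Although the iterates remain far from $x^*$, the objective gap is tiny relative to $\psi(x^*)$, so a floating-point code with the tolerances of [9] would simply stop early.

The construction uses the rule that sends $\tau^k$ to one as the optimality measure becomes small. That rule, which was introduced for fast local convergence, supplies the new small residual at each iteration. We have proved no lower bound for a constant $\tau^k$, for an exact line search, or for IRLS without a line search. It also remains open whether the two methods can require exponentially many iterations when $p\in(1,2)$ is fixed.
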